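\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{tikz}
\tikzset{>=stealth}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\sm}{\setminus}
\newcommand{\ins}{\subseteq}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\Sh}{Sh}
\DeclareMathOperator{\Pa}{Pa}
\DeclareMathOperator{\Anc}{Anc}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
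\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Shapley values on directed acyclic multigraphs\\ without linearity or prescribed weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Forr\'e and Jansma extended Shapley values to vector-valued functions on directed acyclic multigraphs (DAMGs). They characterized the extension by linearity, invariance under the removal of nodes with zero synergy, and a \emph{flat hierarchy} axiom, which prescribes proportional shares on every graph without intermediate nodes.

We show that neither linearity nor proportionality has to be postulated. In their place we ask that the synergy of a node can be handed to its parents in \emph{some} way, possibly a nonlinear function of the whole subgame below that node, without changing the attributions. Removal is then needed only for nodes with at most one outgoing edge, and of the flat graphs only the edgeless one and $n-1$ graphs with two edges are needed, where $n\ge3$ is the number of roots. For an arbitrary abelian group of values, these axioms force the group to be a $\Q$-vector space and the rule to be the path-counting Shapley value. The axioms are independent, and the bounds $3$ and $n-1$ are sharp. The theorem also holds within the class of finite posets, where the original axioms do not determine the rule.

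For weighted graphs we classify all regular solutions without any symmetry assumption, and we show that real edge weights force a real vector space structure on the values.
\end{abstract}

\section{Introduction}

In many systems a quantity is observed on groups of parts, and one wants to know how much of it is due to each single part. M\"obius inversion \cite{Rot64} separates the observations into synergies, one for each group, and the Shapley value \cite{Sha53} divides each synergy equally among the members of its group. Forr\'e and Jansma \cite{FJ25} carried this procedure over to hierarchies given by an arbitrary directed acyclic multigraph (DAMG) $G=(V,E)$, whose roots are the parts. For a value function $v$ with synergy function $v'_G$ they attribute to the root $r$ the amount
\begin{align}
\boxed{\Sh^G_r(v):=\sum_{y\in V}\frac{\pi^G(r,y)}{\pi^G(y)}\cdot v'_G(y),}\label{eq:shapley}
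\end{align}
where $\pi^G(r,y)$ counts the directed paths from $r$ to $y$ and $\pi^G(y)$ is the sum of these counts over all roots.

Their main theorem \cite[Theorems 1.1 and 6.3]{FJ25} characterizes \eqref{eq:shapley} by three axioms. \emph{Linearity} reduces the problem to a single synergy. \emph{Weak elements} allows all other non-roots to be removed, with paths turning into parallel edges. \emph{Flat hierarchy} then states that the synergy is shared in proportion to the numbers of edges. The coefficients in \eqref{eq:shapley} are therefore part of the hypothesis, and in the presence of the other two axioms no finite set of instances of flat hierarchy suffices (Example~\ref{ex:equal}). In this paper we derive these coefficients, and linearity as well.

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=0.95]
\begin{scope}
\node (r) at (0,0) {$r$}; \node (s) at (1,0) {$s$}; \node (t) at (2,0) {$t$};
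\node (x) at (0.5,1) {$x$}; \node (u) at (1.5,1) {$x'$}; \node (y) at (1,2) {$y$};
\path[->] (r) edge (x) (s) edge (x) (s) edge (u) (t) edge (u) (x) edge (y) (u) edge (y);
\node at (1,-0.7) {$G_1$};
\end{scope}
\begin{scope}[xshift=3.8cm]
\node (r) at (0,0) {$r$}; \node (t) at (1,0) {$t$}; \node (s) at (2,0) {$s$};
\node (z) at (0.5,1) {$z$}; \node (y) at (1,2) {$y$};
\path[->] (r) edge (z) (t) edge (z) (z) edge (y) (s) edge[bend left=8] (y) (s) edge[bend right=8] (y);
\node at (1,-0.7) {$G_2$};
\end{scope}
\begin{scope}[xshift=7.6cm]
\node (r) at (0,0) {$r$}; \node (s) at (1,0) {$s$}; \node (t) at (2,0) {$t$};
\node (z) at (0.5,1) {$z'$}; \node (y) at (1,2) {$y$};
\path[->] (r) edge (z) (s) edge[bend left=14] (z) (s) edge[bend right=14] (z) (z) edge (y) (t) edge (y);
\node at (1,-0.7) {$G_3$};
\end{scope}
\begin{scope}[xshift=11.4cm]
\node (r) at (0,0) {$r$}; \node (s) at (1,0) {$s$}; \node (t) at (2,0) {$t$};
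\node (y) at (1,2) {$y$};
\path[->] (r) edge (y) (s) edge[bend left=8] (y) (s) edge[bend right=8] (y) (t) edge (y);
\node at (1,-0.7) {$G_4$};
\end{scope}
\end{tikzpicture}
\caption{Removing the intermediate nodes of $G_1$, $G_2$ or $G_3$ gives $G_4$. If $x$, $x'$ and $z$ split whatever they receive equally, then $y$ is forced to pay $r,s,t$ in the ratio $1:2:1$, and $z'$ is forced to pay $r,s$ in the ratio $1:2$.}
\label{fig:tour}
\end{figure}

\paragraph{Guided tour via Figure~\ref{fig:tour}}
Let $y$ have synergy $1$ and let all other synergies vanish. Suppose that every node passes what it holds to its parents in unknown shares, and that we know only that a node with two edges from two different roots splits equally. In $G_1$ the roots $r,s,t$ then receive $(a,a+b,b)$ for some $a$ and $b$. In $G_2$ the roots $r$ and $t$ receive the same amount. Both graphs turn into $G_4$ when the intermediate nodes are removed, so the two outcomes must agree. Hence $a=b$ and the outcome is $(\frac14,\frac12,\frac14)$. The graph $G_3$ also turns into $G_4$, which tells us that $z'$ splits in the ratio $1:2$. We have obtained two new instances of flat hierarchy. Our main result is that all of them follow, for any abelian group of values and without a linearity assumption.

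\begin{theorem}[Main theorem, simplified]\label{thm:intro}
Fix an abelian group $A$ and a finite set $I$ with $|I|\ge3$. Let $\phi$ assign attributions $\phi^G_r(v)\in A$, $r\in I$, to every DAMG $G=(V,E)$ with root set $I$ and every $v:V\to A$. Assume:
\begin{itemize}
\item[\textup{(R)}] \emph{Re-attribution}: The synergy of any non-root $z$ can be divided among the parents of $z$ without changing $\phi$, in shares that depend only on $G$, $z$ and the values of $v$ at $z$ and its ancestors.
\item[\textup{(W)}] \emph{Thin weak elements}: Removing a non-root with zero synergy and at most one outgoing edge does not change $\phi$.
\item[\textup{(E)}] \emph{Edgeless graph}: If $G$ has no edges, then $\phi^G_r(v)=v(r)$.
\item[\textup{(P)}] \emph{Pair symmetry}: If the only edges are $r\to y\leftarrow s$, with $r\ne s$, and $v$ vanishes on the roots, then $\phi^G_r(v)=\phi^G_s(v)$.
\end{itemize}
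Then $A$ is a $\Q$-vector space and $\phi=\Sh$. Conversely, $\Sh$ has these properties for every $\Q$-vector space $A$. Both statements remain true if all graphs are required to be Hasse diagrams of posets.
\end{theorem}

\paragraph{Conceptual framing}
Axiom (R) is not one of the three axioms of the main theorem of \cite{FJ25}, and some further axiom is unavoidable once flat hierarchy is given up. It is a weak form of the projection property of \cite[Theorem 1.3]{FJ25}, with all information about the weights erased. It says only that attributions flow along the edges of the graph. Theorem~\ref{thm:intro} shows that, among all rules of this kind, counting paths is the only way to treat two roots alike while ignoring nodes that contribute nothing.

\paragraph{Contributions}
First, we prove Theorem~\ref{thm:intro} in a sharper form, in which (P) is assumed only for the pairs of a spanning tree on $I$ (Theorem~\ref{thm:main}). No axiom can be dropped, no smaller set of pairs suffices, and the theorem fails for two roots. The version for posets has no counterpart for the axioms of \cite{FJ25}, which have further solutions on that class.

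Second, we treat edge weights in a positive semiring and drop (P). The solutions that are regular, in the sense that no ancestor's share degenerates, are Shapley values with operator-valued root weights (Theorem~\ref{thm:classification}). For positive real weights, pair symmetry implies regularity. The weighted formula of \cite[Theorem C.14]{FJ25} then follows, together with the vector space structure that is needed to write it down (Theorem~\ref{thm:real}).

Third, \cite[Theorem 6.3]{FJ25} allows groups that are not $\Q$-vector spaces, on those graphs for which \eqref{eq:shapley} is defined. We obtain the corresponding characterization for every group in which division by $2$ is uniquely possible (Theorem~\ref{thm:modules}). The second and third results use removal of weak nodes with at most one \emph{child}, which is still a special case of the weak elements axiom.

\paragraph{Related work}
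The setting, the projection operators and formula \eqref{eq:shapley} are due to \cite{FJ25}. Earlier extensions of the Shapley value to ordered structures also prescribe ratios, for instance through the hierarchical strength axiom of Faigle and Kern \cite{FK92}. On the power set there are many characterizations without additivity, among them those of Young \cite{You85} and of Hart and Mas-Colell \cite{HM89}. Closer to (R) are the invariance axioms of B\'eal, R\'emila and Solal \cite{BRS12} and the sharing functions of Besner \cite{Bes19}. Scalar root weights are studied by Kalai and Samet \cite{KS87}. For vector-valued games on the power set, Biccari et al.\ \cite{BIM26} show that the classical axioms, including linearity, force coordinatewise attribution.

The idea that consistent averaging forces fixed weights, as soon as there are three non-collinear points, is known in decision theory. See the concatenation theorem of Billot, Gilboa, Samet and Schmeidler \cite{BGSS05} and its extension by Hamze Bajgiran and Owhadi \cite{HO21}. If $A=\R$ and all shares are strictly positive multiples of the synergy, then our Proposition~\ref{prp:rigid} is a special case of \cite{BGSS05}. A different route to proportionality with three or more agents, through non-manipulability, is taken in \cite{JMS07}. The configurations of intersecting lines that we use go back to von Staudt and the fundamental theorem of projective geometry; see \cite{Art57}, and \cite{KMZ20} for convex domains. What we add is the derivation of additivity from (R), rigidity in the absence of scalars and positivity, and the passage to arbitrary graphs using only the removals allowed by (W).

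\paragraph{Outline of the paper}
Section~\ref{sec:damg} recalls the setting. Section~\ref{sec:additive} states the axioms and derives additivity. Section~\ref{sec:rigid} turns the argument of Figure~\ref{fig:tour} into an induction, and Section~\ref{sec:main} proves the main theorem. Section~\ref{sec:examples} shows that its hypotheses are sharp. The appendices treat weighted graphs and groups that are not $\Q$-vector spaces.

\section{Directed acyclic multigraphs}\label{sec:damg}

The notions in this section are those of \cite{FJ25}. Throughout, $A$ is an abelian group, $I$ is a nonempty finite set, and $\N=\{0,1,2,\dots\}$.

\begin{definition}[DAMGs, DAGs and Hasse diagrams]
A \emph{DAMG} $G=(V,E)$ is a finite directed multigraph without directed cycles. We write $E(x,y)$ for the set of edges from $x$ to $y$. Edges carry no names, so $G$ is determined by $V$ and the numbers $|E(x,y)|$. A \emph{DAG} is a DAMG without parallel edges. A \emph{Hasse diagram} is a DAG in which every edge is the only directed path between its endpoints.
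\end{definition}

\begin{notation}
\begin{enumerate}
\item $\Pa^G(y)$ is the set of parents of $y$, and $\Anc^G(y)$ is the set of its ancestors, including $y$. A \emph{root} has no parents and a \emph{leaf} has no children. Unless stated otherwise, every graph has root set $I$, and its other nodes come from a fixed infinite set.
\item $\pi^G(x,y)$ is the number of directed paths from $x$ to $y$, with $\pi^G(x,x)=1$. The \emph{path vector} of $y$ is $\pi^G_y:=(\pi^G(r,y))_{r\in I}\in\N^I\sm\{0\}$. For a root $r$ it is the unit vector $e_r$, and for a non-root $z$ we have
\begin{align}
\pi^G_z=\sum_{x\in\Pa^G(z)}|E(x,z)|\cdot\pi^G_x.\label{eq:recursion}
\end{align}
\item For $p\in\Z^I$, $a\in A$ and $u\in A^I$ we put
\[
|p|:=\sum_r p_r,\qquad pa:=(p_ra)_{r\in I},\qquad D(p):=\{pa\mid a\in A\},\qquad \Sigma u:=\sum_r u_r .
\]
Thus $\pi^G(y)=|\pi^G_y|$. The indicator function of a node $y$ is $\delta_y$.
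\item An integer is \emph{invertible on $A$} if multiplication by it is a bijection of $A$. The group $A$ is a $\Q$-vector space if and only if all positive integers are invertible on it.
\end{enumerate}
\end{notation}

\begin{definition}[Synergy function and projection]
The \emph{synergy function} of $v:V\to A$ is the unique $w=v'_G:V\to A$ with $v(y)=\sum_{x\in\Anc^G(y)}w(x)$ for all $y\in V$. A node $z$ is \emph{weak} if $w(z)=0$. For a non-root $z$, the \emph{projection} $G^{\sm z}$ has node set $V\sm\{z\}$ and $|E(x,y)|+|E(x,z)|\cdot|E(z,y)|$ edges from $x$ to $y$. We say that it is obtained by \emph{removing} $z$.
\end{definition}

Solving for $w$ along a topological order shows that $v\mapsto v'_G$ is an automorphism of the group $A^V$, and that the restrictions of $v$ and $v'_G$ to $\Anc^G(z)$ determine each other. Removing a non-root preserves the root set and all path counts between the remaining nodes. Consequently, if $z$ is weak, then the synergy function of $v|_{V\sm\{z\}}$ on $G^{\sm z}$ is the restriction of $v'_G$.

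\section{Re-attribution on directed acyclic multigraphs}\label{sec:additive}

Let $\Ccal$ be a class of DAMGs with root set $I$. A \emph{rule} on $\Ccal$ is a family of arbitrary maps $\phi^G:A^V\to A^I$, one for each $G=(V,E)\in\Ccal$. We do not assume invariance under renaming nodes. It is convenient to write the rule as a function of the synergies:
\[
\Phi^G(w):=\phi^G(v),\qquad\text{where }w=v'_G .
\]

\begin{definition}[The axioms]\label{def:axioms}\leavevmode
\begin{itemize}
\item[(R)] For every $G\in\Ccal$ and non-root $z$ there are maps $\rho_x:A^{\Anc^G(z)}\to A$, $x\in\Pa^G(z)$, such that for every $w\in A^V$ the \emph{shares} $a_x:=\rho_x(w|_{\Anc^G(z)})$ satisfy
\[
\sum_{x\in\Pa^G(z)}a_x=w(z),\qquad \Phi^G(w)=\Phi^G\Big(w-w(z)\delta_z+\sum_{x\in\Pa^G(z)}a_x\delta_x\Big).
\]
\item[(W)] If $G,G^{\sm z}\in\Ccal$, the non-root $z$ has at most one outgoing edge, and $w(z)=0$, then $\Phi^G(w)=\Phi^{G^{\sm z}}(w|_{V\sm\{z\}})$.
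\item[(E)] On the edgeless graph $G=(I,\emptyset)$ we have $\Phi^G(w)=w$.
\item[(P)] For a pair of distinct roots $r,s$: if $G$ has node set $I\cup\{y\}$ and exactly the two edges $r\to y\leftarrow s$, then $\Phi^G_r(a\delta_y)=\Phi^G_s(a\delta_y)$ for all $a\in A$.
\end{itemize}
\end{definition}

\begin{remark}[Comparison with the projection property]
The projection property of \cite{FJ25} requires $\Phi^G(w)=\Phi^{G^{\sm z}}(w^{\sm z})$, where $w^{\sm z}(x)=w(x)+q(x|z)w(z)$ and
\begin{align}
q(x|z)=|E(x,z)|\cdot\pi^G(x)/\pi^G(z).\label{eq:q}
\end{align}
The case $w(z)=0$ gives (W). It also gives (R) with shares $q(x|z)w(z)$, because the two synergy functions in (R) then have the same projection. Together with (E) it gives (P). So for three or more roots, \cite[Theorem 1.3]{FJ25} is a special case of our theorem, as far as uniqueness is concerned.
\end{remark}

The shares in (R) may be nonlinear. For example, they may result from bargaining between the parents on the basis of their own values. This freedom has no effect on the attributions, because any synergy can be moved to a new leaf where $z$ does not see it.

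\begin{lemma}[Additivity and efficiency are automatic]\label{lem:additive}
Let $\Ccal$ be closed under removing non-root leaves and under attaching a new leaf by a single edge. Assume \textup{(R)}, \textup{(W)} and \textup{(E)}. Then every $\Phi^G$ is a group homomorphism, $\Phi^G(a\delta_r)=e_ra$ for $r\in I$, and $\Sigma\Phi^G(w)=\sum_{x\in V}w(x)$.
\end{lemma}

\begin{proof}
Let $G^+$ arise from $G$ by attaching to every $x\in V$ a new leaf $x^+$ by a single edge. For $u,w\in A^V$ let $[u,w]$ be the synergy function on $G^+$ that equals $u(x)$ at $x$ and $w(x)$ at $x^+$. When (R) is applied at $x^+$, the only parent $x$ receives the whole synergy. We do this for every $x$ and then remove the new leaves by (W). This gives
\begin{align}
\Phi^{G^+}([u,w])=\Phi^G(u+w).\label{eq:hide}
\end{align}
Fix a non-root $z\in V$ and $a\in A$. The restriction of $[a\delta_z,w]$ to the ancestors of $z$ does not depend on $w$. Hence (R), applied in $G^+$ at $z$, provides shares $a_x$ with sum $a$ that do not depend on $w$. By \eqref{eq:hide},
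\begin{align}
\Phi^G(w+a\delta_z)=\Phi^G\Big(w+\sum_{x\in\Pa^G(z)}a_x\delta_x\Big)\qquad\text{for all }w\in A^V.\label{eq:period}
\end{align}
Now consider the subgroup
\[
\Lambda:=\Big\{u\in A^V\;\Big|\;\sum_{x\in V}u(x)=0\text{ and }\Phi^G(w+u)=\Phi^G(w)\text{ for all }w\in A^V\Big\}.
\]
By \eqref{eq:period} it contains $a\delta_z-\sum_xa_x\delta_x$. Going through the non-roots in reverse topological order, we see that every $w$ is congruent modulo $\Lambda$ to a function $w_0$ supported on $I$. For any such $w_0$ we can remove all non-roots, one leaf at a time, and (W) and (E) give $\Phi^G(w)=\Phi^G(w_0)=w_0|_I$. Congruences can be added and preserve the total synergy, so all three claims follow.
\end{proof}

\begin{definition}[Sections]
A \emph{section} is a subgroup $L\ins A^I$ for which $\Sigma:L\to A$ is bijective.
\end{definition}

We will often use that \emph{a section contained in another section is equal to it}. Note also that $D(p)$ is a section whenever $|p|$ is invertible on $A$.

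\begin{lemma}[The section of a node]\label{lem:sections}
Under the assumptions of Lemma~\ref{lem:additive}, the set $L^G_y:=\{\Phi^G(a\delta_y)\mid a\in A\}$ is a section, and $\Phi^G(a\delta_y)$ is its unique element with sum $a$. Moreover:
\begin{enumerate}
\item $L^G_r=D(e_r)$ for every root $r$.
\item $L^G_z\ins\sum_{x\in\Pa^G(z)}L^G_x$ for every non-root $z$. If $x$ is the only parent of $z$, then $L^G_z=L^G_x$.
\item $L^G_y=L^{G^{\sm z}}_y$ if $z\ne y$ is a non-root with at most one outgoing edge and $G^{\sm z}\in\Ccal$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first statement and item 1 follow from Lemma~\ref{lem:additive}. Item 2 follows from (R) for $w=a\delta_z$ and additivity. Item 3 is (W) for $w=a\delta_y$.
\end{proof}

\section{The rigidity of proportional shares}\label{sec:rigid}

Our aim is to show that $L^G_y=D(\pi^G_y)$. We first solve the problem that arises when the section of a node depends only on its path vector.

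\begin{definition}[Coherent family]
A family of sections $L(p)$, $p\in\N^I\sm\{0\}$, is \emph{coherent} if $L(e_r)=D(e_r)$ for all $r\in I$ and $L(p+q)\ins L(p)+L(q)$ for all $p,q$. We put $L(0):=\{0\}$.
\end{definition}

In a coherent family the elements of $L(p)$ vanish outside $\supp p$, because $p$ is a sum of unit vectors. For $J\ins I$ let $u|_J$ be the vector $u$ with the coordinates outside $J$ set to zero. From $p=p|_J+p|_{I\sm J}$ we get the \emph{restriction property}
\begin{align}
u\in L(p)\implies u|_J\in L(p|_J).\label{eq:restrict}
\end{align}
When distinct roots $r,s,t$ are fixed, we write $(k,l,m)$ for the vector with these entries at $r,s,t$ and zeros elsewhere.

\begin{proposition}[Rigidity of coherent families]\label{prp:rigid}
Let $|I|\ge3$ and let $L$ be a coherent family. Call a pair $\{r,s\}$ \emph{symmetric} if $u_r=u_s$ for all $u\in L(e_r+e_s)$. If the symmetric pairs form a connected graph on $I$, then $A$ is a $\Q$-vector space and $L(p)=D(p)$ for all $p$.
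\end{proposition}

\begin{proof}
We begin with the following observation:
\begin{align}
\text{if some }p_r=1\text{ and }L(p)\ins D(p),\text{ then }|p|\text{ is invertible on }A\text{ and }L(p)=D(p).\label{eq:invert}
\end{align}
Indeed, let $g(a)$ be coordinate $r$ of the element of $L(p)$ with sum $a$. Then $g$ is additive and this element is $p\,g(a)$. Hence $g(|p|a)=|p|g(a)=a$. So $g$ is inverse to multiplication by $|p|$, and \eqref{eq:invert} follows.

\emph{Step 1: all pairs are symmetric.} For a symmetric pair, \eqref{eq:invert} shows that $L(e_r+e_s)=D(e_r+e_s)$ and that $2$ is invertible. Let $\{r,s\}$ and $\{s,t\}$ be symmetric, with $r\ne t$. By \eqref{eq:restrict} we have $L(1,1,1)\ins D(1,1,1)$, and equality holds by \eqref{eq:invert}. Restricting to $\{r,t\}$ gives $D(1,0,1)\ins L(1,0,1)$. Both sides are sections, so they are equal and $\{r,t\}$ is symmetric. The claim now follows from connectedness.

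\emph{Step 2: $L(e_r+ke_s)=D(e_r+ke_s)$ for all $r\ne s$ and $k\ge1$.} Step 1 is the case $k=1$. Assume the claim for $k$ and choose a third root $t$. Restricting to $\{r,s\}$ and to $\{r,t\}$ shows that $L(1,k,1)\ins D(1,k,1)$. So $k+2$ is invertible by \eqref{eq:invert}. Next,
\[
L(1,k+1,1)\ins L(1,k,0)+L(0,1,1)=\{(a,ka+b,b)\mid a,b\in A\},
\]
and restriction to $\{r,t\}$ forces $a=b$. By \eqref{eq:invert} we get $L(1,k+1,1)=D(1,k+1,1)$. Restricting to $\{r,s\}$ gives $D(1,k+1,0)\ins L(1,k+1,0)$. The left side is a section because $k+2$ is invertible, so equality holds. This completes the induction, and it has also shown that every positive integer is invertible on $A$.

\emph{Step 3: general $p$.} Let $k,l\ge1$. Restricting to $\{r,t\}$ and to $\{s,t\}$ and using Step 2, we get $L(k,l,1)\ins D(k,l,1)$, hence equality. Restricting to $\{r,s\}$ gives $D(k,l,0)\ins L(k,l,0)$, hence equality again. For arbitrary $p\ne0$ and $u\in L(p)$, property \eqref{eq:restrict} now shows that $u_r/p_r=u_s/p_s$ for all $r,s\in\supp p$. Thus $L(p)\ins D(p)$, and these two sections are equal.
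\end{proof}

\section{Shapley values on directed acyclic multigraphs}\label{sec:main}

Axiom (W) does not allow us to flatten a graph, since a node with two outgoing edges cannot be removed. So we do not yet know that $L^G_y$ depends only on the path vector of $y$. To prove this we attach test nodes to $G$, in such a way that we never leave the class of Hasse diagrams. In the next definition and the two lemmas after it, $\phi$ is a rule on that class satisfying (R), (W) and (E).

\begin{definition}[Probes]
Let $G=(V,E)$ be a Hasse diagram and $c\in\N^V\sm\{0\}$. The graph $G[c]$ arises from $G$ by adding a new leaf $y$ and, for every $x\in V$, exactly $c(x)$ paths of length two from $x$ to $y$, each through its own new midpoint. We put
\[
L^G(c):=L^{G[c]}_y,\qquad \pi(c):=\sum_{x\in V}c(x)\,\pi^G_x .
\]
\end{definition}

Suppose that we extend a Hasse diagram acyclically by new nodes and by edges whose heads are new. If each new edge is the only edge into its head or the only edge out of its tail, then the result is again a Hasse diagram. This criterion covers $G[c]$ and every graph in the next proof.

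\begin{lemma}[Properties of probes]\label{lem:probes}
The section $L^G(c)$ does not depend on the names of the new nodes. Moreover:
\begin{enumerate}
\item $L^G(\delta_x)=L^G_x$ for $x\in V$.
\item $L^G(c+d)\ins L^G(c)+L^G(d)$ for $c,d\in\N^V\sm\{0\}$.
\item Let $z$ be a non-root leaf of $G$, put $G':=G^{\sm z}$ and $m_z:=\sum_{x\in\Pa^G(z)}\delta_x$, and let $c\in\N^V$ with $c(z)=0$. Then $L^G(c+\delta_z)=L^{G'}(c+m_z)$. If $c\neq0$, then also $L^G(c)=L^{G'}(c)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use Lemma~\ref{lem:sections} throughout. To rename a midpoint $x$ as $x'$, subdivide its outgoing edge by $x'$. Removing $x'$ gives back the original graph, and removing $x$ gives the renamed one. To rename $y$ as $y'$, attach $y'$ to $y$ by a single edge. Then $y$ and $y'$ have the same section, and we may remove either of them.

Item 1 holds because the new leaf and its midpoint each have a single parent, and the new nodes can be removed leaf by leaf without changing the section of $x$.

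For item 2, attach both probes to $G$, with leaves $y_c$ and $y_d$, and add a node $y$ with edges $y_c\to y\leftarrow y_d$. The sections of $y_c$ and $y_d$ in this graph are $L^G(c)$ and $L^G(d)$, as we see by removing leaves. So the section of $y$ lies in their sum. Removing $y_c$ and $y_d$, which have one outgoing edge each, gives $G[c+d]$.

For item 3, note that $z$ has exactly one outgoing edge in $G[c+\delta_z]$. Subdivide every edge into $z$, which does not change the section of the new leaf. Then remove $z$, and then the midpoint that followed it. The result is $G'[c+m_z]$. Finally, $z$ is a leaf of $G[c]$, and removing it gives $G'[c]$.
\end{proof}

\begin{lemma}[Probes depend only on path vectors]\label{lem:all-probes}
Let $|I|\ge3$ and let \textup{(P)} hold for the edges of a connected graph on $I$. Then $A$ is a $\Q$-vector space, and $L^G(c)=D(\pi(c))$ for every Hasse diagram $G$ and every $c\in\N^V\sm\{0\}$.
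\end{lemma}

\begin{proof}
We use induction on the number of non-roots of $G$. If there are none, then $c\mapsto L^G(c)$ is a coherent family by Lemma~\ref{lem:probes}. Removing the two midpoints of $G[e_r+e_s]$ gives the graph in (P). So Proposition~\ref{prp:rigid} proves the claim for this $G$ and shows that $A$ is a $\Q$-vector space.

For a subspace $U\ins\Q^I$ put
\[
U_A:=\Big\{u\in A^I\;\Big|\;\sum_r\lambda_ru_r=0\text{ for all }\lambda\in U^\perp\Big\}.
\]
Then $(U\cap U')_A=U_A\cap U'_A$ and $(\Q p)_A=D(p)$. If $p\notin U$ and $pa\in U_A$, then $a=0$.

Now let $z$ be a non-root leaf of $G$. For $c(z)\le1$ the claim follows from Lemma~\ref{lem:probes}(3), equation \eqref{eq:recursion} and the induction hypothesis. We continue by induction on $k:=c(z)\ge2$. If $0\le d\le c$ and $d(z)=1$, then the claim is known for $d$ and for $c-d$. Lemma~\ref{lem:probes}(2) therefore gives
\begin{align}
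L^G(c)\ins\big(\spn\{\pi(c),\pi(d)\}\big)_A .\label{eq:plane}
\end{align}

Suppose first that $c(r)\ge1$ for all $r\in I$. Apply \eqref{eq:plane} to $d=\delta_z$ and to $d=\delta_z+\delta_r$ for all $r\in I$. The resulting subspaces of $\Q^I$ have dimension at most two and contain $\pi(c)$. If their intersection had dimension two, they would all be equal to it. This is impossible, because the vectors $\pi^G_z$ and $\pi^G_z+e_r$ span $\Q^I$ and $|I|\ge3$. So the intersection is $\Q\pi(c)$. Hence $L^G(c)\ins D(\pi(c))$, and equality follows.

For general $c$ with $c(z)=k$ put $U:=\spn\{\pi(c),\pi^G_z\}$. By \eqref{eq:plane} we have $L^G(c)\ins U_A$. Since $U\neq\Q^I$, there is a vector $h\in\N^I\sm U$ with all entries positive. View $h$ as a function on $V$ supported on $I$, so that $\pi(h)=h$. The claim holds for $h$, and by the previous paragraph it holds for $c+h$. Thus
\[
D(\pi(c)+h)\ins L^G(c)+D(h).
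\]
Given $a\in A$, write $\pi(c)a+ha=u+hb$ with $u\in L^G(c)$ and $b\in A$. Then $h(a-b)=u-\pi(c)a\in U_A$, so $a=b$ and $u=\pi(c)a$. This shows $D(\pi(c))\ins L^G(c)$, and equality follows.
\end{proof}

\begin{theorem}[Main result: Shapley values without linearity or prescribed weights]\label{thm:main}
Let $A$ be an abelian group and $|I|\ge3$. Let $\Ccal$ be the class of all DAMGs, of all DAGs, or of all Hasse diagrams with root set $I$, and fix a connected graph $\Gamma$ on $I$. For a rule $\phi$ on $\Ccal$ the following are equivalent:
\begin{enumerate}
\item $\phi$ satisfies \textup{(R)}, \textup{(W)} and \textup{(E)}, and it satisfies \textup{(P)} for the edges of $\Gamma$.
\item $A$ is a $\Q$-vector space and $\phi^G_r(v)=\Sh^G_r(v)$ for all $G\in\Ccal$, $v:V\to A$ and $r\in I$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume 1. The restriction of $\phi$ to Hasse diagrams satisfies the same axioms. By Lemma~\ref{lem:all-probes} and Lemma~\ref{lem:probes}(1), $A$ is a $\Q$-vector space and $L^H_y=D(\pi^H_y)$ for every Hasse diagram $H$. Let $G\in\Ccal$ and subdivide each of its edges, one at a time. All graphs on the way lie in $\Ccal$, the last one is a Hasse diagram, and path vectors do not change. By Lemma~\ref{lem:sections}(3) we get $L^G_y=D(\pi^G_y)$ for all $y\in V$. The element of this section with sum $a$ is $\pi^G_y\,a/\pi^G(y)$. Additivity of $\Phi^G$ now gives \eqref{eq:shapley}.

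Assume 2. Axioms (E) and (P) are immediate, and (W) holds because removal preserves path counts. For (R) take $a_x:=q(x|z)w(z)$ with $q$ from \eqref{eq:q}. By \eqref{eq:recursion} these shares sum to $w(z)$, and for every root $r$,
\[
\sum_{x\in\Pa^G(z)}\frac{\pi^G(r,x)}{\pi^G(x)}\,a_x=\sum_{x\in\Pa^G(z)}\frac{\pi^G(r,x)\,|E(x,z)|}{\pi^G(z)}\,w(z)=\frac{\pi^G(r,z)}{\pi^G(z)}\,w(z).\qedhere
\]
\end{proof}

In particular, on the class of all DAMGs the four axioms imply linearity, the unrestricted weak elements axiom and flat hierarchy. Small root sets can be included by a weak version of the null player out property of \cite{DH99}.

\begin{corollary}[Arbitrary root sets]
Suppose that for every nonempty finite root set we have a rule satisfying \textup{(R)}, \textup{(W)}, \textup{(E)} and \textup{(P)} for all pairs, and that adding an isolated root with value $0$ does not change the attributions of the other roots. Then $A$ is a $\Q$-vector space and all these rules equal $\Sh$.
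\end{corollary}

\begin{proof}
Add two isolated roots with value $0$ and apply Theorem~\ref{thm:main}.
\end{proof}

\section{Examples and corner cases}\label{sec:examples}

The following examples work in each of the three classes of Theorem~\ref{thm:main}. Unless stated otherwise, $A=\Q$ and $|I|\ge3$.

\begin{example}[Without re-attribution]\label{ex:equal}
Let $f:\N^I\sm\{0\}\to\Q^I$ commute with permutations of $I$ and satisfy $\Sigma f(p)=1$ and $\supp f(p)\ins\supp p$. The rule
\[
\Phi^G(w):=\sum_{y\in V}f(\pi^G_y)\,w(y)
\]
is linear, efficient and symmetric, and it satisfies (E), (P) and the unrestricted weak elements axiom. We may let $f(p)$ differ from $p/|p|$ only on the permutations of $(1,k,0,\dots,0)$, for one arbitrarily large $k$. So (R) cannot be dropped, and it cannot be replaced by linearity and finitely many instances of flat hierarchy.

The choice $f_r(p)=1/|\supp p|$ for $r\in\supp p$ is the \emph{equal split rule}. It satisfies flat hierarchy on every graph without parallel edges. Within the class of DAGs or of Hasse diagrams it therefore satisfies all three axioms of \cite{FJ25}. Yet on the Hasse diagram $G_1$ of Figure~\ref{fig:tour} it divides the synergy of $y$ into thirds, so it is not $\Sh$.
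\end{example}

\begin{example}[Two roots]
For $I=\{r,s\}$ the equal split rule also satisfies (R). If some parent of $z$ has the same roots among its ancestors as $z$, give that parent all of $w(z)$. Otherwise $z$ has a parent that descends only from $r$ and one that descends only from $s$, and we give half to each. The rule differs from $\Sh$ at any node with path vector $(1,2)$. So Theorem~\ref{thm:main} fails for $|I|=2$.
\end{example}

\begin{example}[Without thin weak elements or the edgeless graph]
Go through the non-roots in reverse topological order and let each divide its accumulated synergy equally among its incoming edges, as in \cite[Example 4.2]{FJ25}. This rule satisfies (R), (E) and (P). On the graph with edges $r\to x\leftarrow s$ and $x\to y\leftarrow t$ it gives $t$ one half of $w(y)$, whereas $\Sh$ gives one third. So (W) is needed. The zero rule shows that (E) is needed.
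\end{example}

\begin{example}[Too few symmetric pairs]\label{ex:tau}
For $\tau:I\to\Q_{>0}$ put $\tau(y):=\sum_r\tau(r)\pi^G(r,y)$ and consider the root-weighted value of \cite{FJ25},
\[
\Sh^{G,\tau}_r(v):=\sum_{y\in V}\frac{\tau(r)\pi^G(r,y)}{\tau(y)}\,v'_G(y).
\]
It satisfies (W) and (E), and it satisfies (R) with shares $|E(x,z)|\tau(x)w(z)/\tau(z)$. It satisfies (P) exactly for the pairs with $\tau(r)=\tau(s)$. If $\Gamma$ is disconnected, we can let $\tau$ be $1$ on one component and $2$ elsewhere. So connectedness of $\Gamma$ is necessary, and $|I|-1$ is the least possible number of pairs.
\end{example}

\begin{example}[Shares that depend on the whole game]
Let $A=\Q^2$ and write $v=(v_1,v_2)$. Put $\tau(r):=1+\Sh^G_r(v_1)^2$ and
\[
\phi^G_r(v):=\big(\Sh^G_r(v_1),\,\Sh^{G,\tau}_r(v_2)\big).
\]
This rule is not $\Sh$, but it satisfies (W), (E) and (P). We can hand the first component of $w(z)$ to the parents with the weights \eqref{eq:q}, which leaves $\tau$ unchanged, and the second component with the shares from Example~\ref{ex:tau}. This does not change $\phi$. So the theorem fails if the shares in (R) are allowed to depend on all of $v$.
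\end{example}

\section{Conclusion}

The path-counting Shapley value can be characterized without prescribing any weights. If synergies can be passed to parents at all, and if thin weak nodes do not matter, then equal treatment in a few graphs with two edges determines every share in every graph. Linearity and the divisibility of the values are consequences, and the argument can be carried out entirely among finite posets. We have not determined whether an analogous theorem holds within the smaller class of lattices, and we have not classified the asymmetric solutions that fail to be regular in the sense of Appendix~\ref{app:weighted}.

\appendix

\section{Shapley values on weighted directed acyclic multigraphs}\label{app:weighted}

\subsection{Edge weights in a positive semiring}

\begin{definition}[$S$-DAMG]
Let $S$ be a commutative semiring with $1\neq0$ that is \emph{positive}, meaning that $S\sm\{0\}$ is closed under addition and multiplication. An \emph{$S$-DAMG} is a finite set $V$ with a map $\varsigma:V\times V\to S$ such that the pairs with $\varsigma(x,y)\ne0$ are the edges of a DAG with root set $I$. Removing a non-root $z$ replaces $\varsigma(x,y)$ by $\varsigma(x,y)+\varsigma(x,z)\varsigma(z,y)$. The \emph{total path weight} $\sigma(x,y)$ is the sum, over all directed paths from $x$ to $y$, of the product of the edge weights. We put $\sigma_y:=(\sigma(r,y))_{r\in I}$.
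\end{definition}

Removal preserves total path weights, and by positivity $\sigma(x,y)\ne0$ exactly when $x\in\Anc^G(y)$. For $S=\N$ we recover DAMGs. Axioms (R) and (E) keep their meaning, and in (P) both edges have weight $1$. In both appendices we use the following form of (W):
\begin{itemize}
\item[(W$'$)] Removing a weak non-root with at most one \emph{child} does not change the attributions.
\end{itemize}
Lemmas~\ref{lem:additive} and~\ref{lem:sections} hold with the same proofs, where new leaves are attached by edges of weight $1$. Lemma~\ref{lem:sections}(3) now applies to all non-roots with at most one child.

\begin{lemma}[Flattening]\label{lem:flatten}
Let a rule on all $S$-DAMGs satisfy \textup{(R)}, \textup{(W$'$)} and \textup{(E)}. Then there are sections $L(p)$, $p\in S^I\sm\{0\}$, with $L^G_y=L(\sigma_y)$ for all $G$ and $y$. For nonzero $\alpha\in S$ and nonzero vectors $p,p^1,\dots,p^k$ they satisfy
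\[
L(e_r)=D(e_r),\qquad L(\alpha p)=L(p),\qquad L(p^1+\dots+p^k)\ins L(p^1)+\dots+L(p^k).
\]
In particular, the restriction property \eqref{eq:restrict} holds.
\end{lemma}

\begin{proof}
The \emph{star} of $p$ has a single non-root $y$, with $\varsigma(r,y)=p_r$. Let $L(p)$ be the section of $y$ in it. As in Lemma~\ref{lem:probes}, it does not depend on the name of $y$. By Lemma~\ref{lem:sections}(2) we have $L(e_r)=D(e_r)$, which settles the case of roots. If $y$ is a non-root of $G$, remove all other non-roots in reverse topological order. At the time of its removal, each of them has no child except possibly $y$. We end with the star of $\sigma_y$, so $L^G_y=L(\sigma_y)$.

Finally, take nodes $y_1,\dots,y_k$ with $\varsigma(r,y_i)=p^i_r$, and a node $y$ whose parents are the $y_i$, with weights $\alpha_i\ne0$. Lemma~\ref{lem:sections}(2) gives $L(\sum_i\alpha_ip^i)\ins\sum_iL(p^i)$, which contains the two remaining claims.
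\end{proof}

\subsection{Classification without symmetry}

\begin{definition}[Regular rules]
A rule is \emph{regular} if $a\mapsto\Phi^G_r(a\delta_y)$ is a bijection of $A$ whenever the root $r$ is an ancestor of $y$.
\end{definition}

For scalar shares this says that no ancestor has share zero. In terms of Lemma~\ref{lem:flatten} it says that the coordinate map $u\mapsto u_r$ is a bijection $L(p)\to A$ whenever $p_r\ne0$.

\begin{theorem}[Classification of regular rules]\label{thm:classification}
Let $|I|\ge3$. Consider a unital semiring homomorphism $\chi:S\to\End(A)$ and automorphisms $T_r\in\Aut(A)$, $r\in I$, such that $\sum_rT_r=\id$ and
\[
M(p):=\sum_{r\in I}T_r\,\chi(p_r)
\]
is invertible for every $p\in S^I\sm\{0\}$. Then
\begin{align}
\phi^G_r(v)=\sum_{y\in V}T_r\,\chi(\sigma(r,y))\,M(\sigma_y)^{-1}\,v'_G(y)\label{eq:operator}
\end{align}
is a regular rule on all $S$-DAMGs satisfying \textup{(R)}, \textup{(W$'$)} and \textup{(E)}. Conversely, every such rule is of this form for exactly one pair $(\chi,T)$.
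\end{theorem}

\begin{proof}
Given $(\chi,T)$, axioms (W$'$) and (E) are clear. For $\alpha\ne0$ the map $\chi(\alpha)=T_r^{-1}M(\alpha e_r)$ is invertible, which gives regularity. For (R) take the shares
\[
a_x:=M(\sigma_x)\,\chi(\varsigma(x,z))\,M(\sigma_z)^{-1}\,w(z).
\]
Both identities in (R) follow from $\sigma(r,z)=\sum_x\sigma(r,x)\varsigma(x,z)$.

Conversely, let $L$ be the family of Lemma~\ref{lem:flatten} for a regular rule. Let $T_ra$ be coordinate $r$ of the element with sum $a$ in $L(\sum_se_s)$. Then $T_r\in\Aut(A)$ and $\sum_rT_r=\id$. Put
\[
L'(p):=\{(T_r^{-1}u_r)_{r\in I}\mid u\in L(p)\}.
\]
These subgroups still satisfy the displayed relations of Lemma~\ref{lem:flatten} and the restriction property, and each coordinate in $\supp p$ is bijective on $L'(p)$. Since $L'(\sum_se_s)$ consists of the constant vectors, restriction and bijectivity give $L'(e_r+e_s)=D(e_r+e_s)$. For $r\ne s$ and $\alpha\in S$ define $\chi_{rs}(\alpha)\in\End(A)$ by
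\[
L'(e_r+\alpha e_s)=\{e_ra+e_s\,\chi_{rs}(\alpha)a\mid a\in A\}.
\]
Then $\chi_{rs}(0)=0$ and $\chi_{rs}(1)=\id$, and $\chi_{rs}(\alpha)$ is invertible for $\alpha\ne0$.

Let $r,s,t$ be distinct and $\alpha,\beta\ne0$. In the first three items below, $u_r$ ranges over all of $A$.
\begin{itemize}
\item For $u\in L'(1,\alpha,1)$, restriction gives $u_t=u_r$ and $u_s=\chi_{rs}(\alpha)u_r=\chi_{ts}(\alpha)u_t$. So $\chi_{rs}=\chi_{ts}$. For $u\in L'(1,\alpha,\alpha)$ it gives $u_s=u_t$, so $\chi_{rs}=\chi_{rt}$. These two relations connect all ordered pairs of distinct roots. Hence all $\chi_{rs}$ equal one map $\chi$.
\item For $u\in L'(1,\alpha,\beta\alpha)$ we get $u_t=\chi(\beta\alpha)u_r$, and also $u_t=\chi(\beta)u_s=\chi(\beta)\chi(\alpha)u_r$. So $\chi$ is multiplicative.
\item For $u\in L'(1,\alpha+\beta,1)\ins L'(1,\alpha,0)+L'(0,\beta,1)$ we get $u_s=\chi(\alpha)u_r+\chi(\beta)u_t$. Restriction gives $u_t=u_r$ and $u_s=\chi(\alpha+\beta)u_r$. So $\chi$ is additive.
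\item Restriction to $\{r,t\}$ and $\{s,t\}$ gives $L'(\alpha,\beta,1)=\{(\chi(\alpha)a,\chi(\beta)a,a)\mid a\in A\}$. Hence $L'(\alpha,\beta,0)$ contains all vectors $(\chi(\alpha)a,\chi(\beta)a,0)$. It contains no others, because coordinate $r$ is injective on it and $\chi(\alpha)$ is surjective.
\end{itemize}
For general $p\neq0$ and $u\in L'(p)$, the last item shows that $\chi(p_r)^{-1}u_r$ is the same for all $r\in\supp p$. By regularity this element ranges over all of $A$. Therefore $a\mapsto(T_r\chi(p_r)a)_{r\in I}$ is a bijection $A\to L(p)$. Its composite with $\Sigma$ is $M(p)$, which is thus invertible. Lemma~\ref{lem:additive} now gives \eqref{eq:operator}.

For uniqueness, note that \eqref{eq:operator} on the star of $\sum_se_s$ determines every $T_r$, and that $L(e_r+\alpha e_s)$ is the graph of $T_s\chi(\alpha)T_r^{-1}$, which then determines $\chi(\alpha)$.
\end{proof}

\begin{example}[Matrix weights and powers of weights]
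For $S=\N$ and $A=\R^d$, any positive definite matrices $T_r$ with sum $\id$ are allowed. The resulting rules can mix the coordinates of $v$, which Theorem~\ref{thm:main} excludes under (P).

To keep parallel edges with positive real weights apart, let $S$ be the semiring of finite multisets of positive reals, with union as sum and the multiset of pairwise products as product. For $A=\R$, $T_r=1/|I|$ and any $\beta\in\R$, the map $\chi(\{\alpha_1,\dots,\alpha_k\})=\sum_i\alpha_i^\beta$ gives a solution that also satisfies (P). Here $\beta=0$ is \eqref{eq:shapley}, and $\beta=1$ is the edge-weighted value of \cite{FJ25}.
\end{example}

\begin{remark}[Multiplicities cannot be forgotten]
For the Boolean semiring, in which $1+1=1$, the $S$-DAMGs are DAGs and removal discards duplicate edges. If a rule satisfies (R), (W$'$), (E) and (P) and $|I|\ge3$, then Proposition~\ref{prp:rigid} applies to the pullback of $L$ along $\N^I\to S^I$. It gives $D(e_r+e_s)=D(e_r+2e_s)$, so $A=0$.
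\end{remark}

\subsection{Real edge and root weights}

\begin{theorem}[Main theorem for real weights]\label{thm:real}
Let $K$ be a subfield of $\R$, let $S=K_{\ge0}$ and $|I|\ge3$, and fix root weights $\tau:I\to K_{>0}$. Let $A$ be an abelian group and $\phi$ a rule on all $S$-DAMGs satisfying \textup{(R)}, \textup{(W$'$)} and \textup{(E)}. Assume \textup{(P)} for the edges $\{r,s\}$ of a connected graph on $I$, where the two edges in \textup{(P)} have weights $1/\tau(r)$ and $1/\tau(s)$. Then the group $A$ has a unique $K$-vector space structure for which
\begin{align}
\phi^G_r(v)=\sum_{y\in V}\frac{\tau(r)\,\sigma(r,y)}{\sum_{s\in I}\tau(s)\,\sigma(s,y)}\cdot v'_G(y).\label{eq:real}
\end{align}
Conversely, for every $K$-vector space $A$ the rule \eqref{eq:real} satisfies these axioms.
\end{theorem}

\begin{proof}
Dividing the weights of the edges leaving each root $r$ by $\tau(r)$ is a bijection of the class of $S$-DAMGs that commutes with removal. Composing $\phi$ with it, we may assume $\tau=1$. Let $L$ be the family of Lemma~\ref{lem:flatten}. By Proposition~\ref{prp:rigid}, $A$ is a $\Q$-vector space and $L(p)=D(p)$ for all $p\in\N^I$. We claim that $\phi$ is regular.

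Fix distinct roots $r,s,t$, a number $\alpha\in K_{>0}$ and an integer $n>\alpha$. Put
\begin{align*}
p'&:=(1,\alpha,n-\alpha)=\tfrac{\alpha}{n}\,(1,n,0)+\big(1-\tfrac{\alpha}{n}\big)(1,0,n),\\
p''&:=(1,\alpha,n+n\alpha)=(1,0,n)+\alpha\,(0,1,n)=p'+(n+1)\alpha\,e_t .
\end{align*}
On $L(p')\ins D(1,n,0)+D(1,0,n)$ we have $\Sigma u=(n+1)u_r$. So coordinate $r$ is bijective on $L(p')$, and hence on its restriction $B:=\{u|_{\{r,s\}}\mid u\in L(p')\}\ins L(1,\alpha,0)$. On $L(p'')\ins D(1,0,n)+D(0,1,n)$ we have $\Sigma u=(n+1)(u_r+u_s)$, so $u_r+u_s$ takes every value in $A$. Since $L(p'')\ins L(p')+D(e_t)$, the restriction of $L(p'')$ to $\{r,s\}$ lies in $B$. Thus $\Sigma$ is surjective on $B$ and injective on $L(1,\alpha,0)$, which forces $B=L(1,\alpha,0)$. So coordinate $r$ is bijective on $L(e_r+\alpha e_s)$.

Now let $p$ be any vector with $p_r\ne0$, scaled so that $p_r=1$. If $u\in L(p)$ has $u_r=0$, then restricting to each pair $\{r,s\}$ gives $u=0$. For surjectivity choose $q\in\N^I$ with $q\ge p$ and $q_r=1$. Then $D(q)\ins L(p)+L(q-p)$, and coordinate $r$ vanishes on $L(q-p)$. So coordinate $r$ is surjective on $L(p)$, and $\phi$ is regular.

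Theorem~\ref{thm:classification} now applies, with $T_r=\id/|I|$. The homomorphism $\chi$ extends to a unital ring homomorphism $K\to\End(A)$ by $\chi(\alpha-\beta):=\chi(\alpha)-\chi(\beta)$. This is a $K$-vector space structure on $A$, and \eqref{eq:operator} becomes \eqref{eq:real}. It is unique, because \eqref{eq:real} on the star of $(\alpha,1-\alpha,0)$ determines multiplication by every $\alpha\in K\cap(0,1)$, and these numbers generate $K$ additively. The converse follows from Theorem~\ref{thm:classification}, with (P) being immediate.
\end{proof}

\begin{remark}[Bounded rules]
Suppose that $A$ is a normed real vector space, and that for each $a\in A$ the attribution $\Phi_r(a\delta_y)$ is bounded on the stars of $(\alpha,1-\alpha,0)$, $\alpha\in K\cap(0,1)$. The map $\alpha\mapsto\chi(\alpha)a-\alpha a$ is additive, vanishes at $1$ and is bounded on $K\cap(0,1)$. It is therefore bounded on $K$, and hence zero. So the structure in Theorem~\ref{thm:real} is the given one.
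\end{remark}

\section{Shapley values for groups that are not vector spaces}\label{app:modules}

In \cite[Theorem 6.3]{FJ25} the values on a DAMG $G$ lie in a module over the ring $\Z_G$ generated by the fractions $\pi^G(x)/\pi^G(y)$ for the edges $x\to y$. Multiplying these fractions along a path from a root shows that $\Z_G=\Z[1/\pi^G(y)\mid y\in V]$. For a fixed group $A$ the domain is thus the class $\Ccal_A$ of DAMGs with root set $I$ for which every $\pi^G(y)$ is invertible on $A$. This class contains the graphs in (P) exactly when $2$ is invertible on $A$.

\begin{theorem}[Main theorem for $\Z_G$-modules]\label{thm:modules}
Let $|I|\ge3$ and let $2$ be invertible on $A$. Then $\Sh$ is the only rule on $\Ccal_A$ that satisfies \textup{(R)}, \textup{(W$'$)}, \textup{(E)} and \textup{(P)} for all pairs.
\end{theorem}

\begin{proof}
That $\Sh$ satisfies the axioms is checked as in Theorem~\ref{thm:main}. Let $\phi$ be any rule satisfying them. Call $p\in\N^I\sm\{0\}$ \emph{admissible} if $|p|$ is invertible on $A$. The class $\Ccal_A$ is closed under removing non-roots and under attaching a leaf by a single edge. So Lemma~\ref{lem:additive} applies, and the proof of Lemma~\ref{lem:flatten} gives sections $L(p)$ for admissible $p$, with $L^G_y=L(\pi^G_y)$. The relations displayed in that lemma hold whenever all vectors in them are admissible. In particular, elements of $L(p)$ vanish outside $\supp p$. Call $p$ \emph{good} if $L(p)=D(p)$. Both sides are sections, so one inclusion suffices. We must show that every admissible $p$ is good.

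\emph{Step 1: $|p|$ is a power of two.} We use induction on $|p|$. Unit vectors are good. If all entries of $p$ are even, then $L(p)=L(p/2)=D(p/2)=D(p)$. In the remaining case, $p$ has a positive even number of odd entries.

Suppose that $|\supp p|\ge3$. Choose $d\in\Z^I$ with sum zero that is $\pm1$ at the odd entries of $p$ and $0$ elsewhere. Choose $r,s$ with $d_r=1$ and $d_s=-1$, and a third root $t\in\supp p$. Replacing $d$ by $-d$ and swapping $r$ and $s$ if necessary, we may assume $d_t\ge0$. Put $d':=d+2e_s-2e_t$. The four vectors $(p\pm d)/2$ and $(p\pm d')/2$ lie in $\N^I$ and have sum $|p|/2$, so they are good. Hence $L(p)$ lies in both $D(p)+D(d)$ and $D(p)+D(d')$. If $u\in L(p)$ has sum $|p|a$, it follows that $u-pa\in D(d)\cap D(d')$. This intersection is zero, because $(d_r,d_s)=(1,-1)$ and $(d'_r,d'_s)=(1,1)$. So $p$ is good.

Suppose that $p=(k,l,0)$ with odd $k\le l$. If $l=1$, then $p$ is good by (P). If $l\ge3$, then
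\[
2\,(k,l-1,1)=p+(k,l-2,2),
\]
and the vectors $(k,l-1,1)$ and $(k,l-2,2)$ are good by the previous paragraph. So for each $a\in A$ there are $u\in L(p)$ and $b\in A$ with $2(k,l-1,1)a=u+(k,l-2,2)b$. The third coordinate gives $a=b$, so $u=pa$. Thus $p$ is good.

\emph{Step 2: general admissible $p$.} If $p_t=0$ for some $t$, choose $j\ge0$ such that $|p|+j$ is a power of two. Then $D(p+je_t)\ins L(p)+D(e_t)$. Since $L(p)$ vanishes at $t$, we get $D(p)\ins L(p)$.

Now let $\supp p=I$. Fix $s\in I$ and put $p':=p-p_se_s$ and $n:=|p'|$. Choose a power of two $P\ge2n^2$ and put $i:=\lfloor P/n\rfloor\ge2n$. Each of $p'$ and $ip'$ can be padded with fewer than $n$ copies of $e_s$ to a vector whose sum is a power of two. Choose a power of two $m\ge2in$ and write $m=\lambda i+\lambda'$ with $0\le\lambda'<i$. Padding $\lambda$ copies of $ip'$ and $\lambda'$ copies of $p'$ takes at most $(m/i+i)n\le m\le mp_s$ copies of $e_s$. So $mp$ is a sum of good vectors from $\N p'+\N e_s$, and
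\[
L(p)=L(mp)\ins D(p')+D(e_s)=D(p)+D(e_s)\qquad\text{for every }s\in I.
\]
Let $u\in L(p)$ and $r\in I$. Choose two further roots $s,t$ and write $u=pa+e_sb=pa'+e_tb'$. Coordinate $r$ gives $p_r(a'-a)=0$, and coordinate $s$ gives $b=p_s(a'-a)$. Hence $p_rb=0$ and $p_ru\in D(p)$. Summing over $r$ gives $|p|u\in D(p)$, so $u\in D(p)$. Thus $p$ is good.
\end{proof}

\end{document}
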